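# Sufficient dimension reduction by conditional optimal transport can learn the covariate density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension reduction by conditional optimal transport (SDR-COT) relies on the optimal coupling depending on the covariate only through a sufficient reduction. The algorithm replaces this coupling by an assignment with a relaxation parameter $\varepsilon_n\to0$. We ask whether the assignment inherits the factorisation. For covariates in $\mathbb R^p$, $p\ge2$, with density $f$, we identify its limit whenever $n\varepsilon_n^{p/2}\to\lambda\in[0,\infty]$. At both ends of this range the limit factorises. For every other $\lambda$, it generates exactly the central $\sigma$-algebra enlarged by $f(X)$. Linear SDR-COT therefore has a window of inconsistency between two consistent tuning regimes. Inside the window it can select a direction almost orthogonal to the true one, even in a linear model with Gaussian noise. Weighting the cost by an estimated density restores the factorisation.

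## 1 Introduction

A statistic $S(X)$ is a sufficient reduction for a response $Y_1$ if
$$Y_1\perp\!\!\!\perp X\mid S(X).$$
Sufficient dimension reduction (SDR) looks for a smallest such statistic. For linear $S$ the target is the central subspace. In general it is the central $\sigma$-algebra $\sigma(\nu_X)$, where $\nu_x$ is the law of $Y_1$ given $X=x$ (Lee, Li and Chiaromonte 2013). Inverse-regression estimators need conditions on the covariate law, such as ellipticity (Li 1991). Avoiding them is one motive for modelling $\nu_x$ directly.

Flow-based methods do this by pairing $Y_1$ with a reference draw $Y_0\sim\rho$ and learning the reduction that best predicts the velocity of an interpolation between them (Xu, Yu and Huang 2025). In the SDR-COT method of Zeng and Bura (2026), the pairing is conditional optimal transport (COT). They show that this coupling factors through every sufficient reduction, and deduce that every such reduction attains the optimal loss.

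The COT coupling cannot be observed. The algorithm attaches a reference draw to each observed covariate and solves an assignment problem with cost
$$|X_i-X_j|^2+\varepsilon_n|Y_{0,i}-Y_{1,j}|^2 .$$
At the population level this relaxation converges to COT (Carlier, Galichon and Santambrogio 2010; Hosseini, Hsu and Taghvaei 2025). For samples, Zeng and Bura (2026, Proposition 6.1) obtain convergence along an unspecified slow sequence $\varepsilon_n$. Baptista et al. (2024) give rates for a Gaussian plug-in estimator, and Cheng and Schwing (2025) tune such a weight adaptively in experiments. For SDR, however, the coupling need not be close to COT. It needs to depend on the covariate only through $\nu_x$. Does the computed coupling have this property?

We give three results, in terms of the local sample size
$$\lambda_n:=n\varepsilon_n^{p/2}.$$

First, if $\lambda_n\to\lambda\in(0,\infty)$, the coupling at $x$ converges to a law $\pi_{\lambda f(x),\nu_x}$ defined by an assignment problem on a Poisson process. These laws interpolate between the independent coupling and the Brenier coupling. No smoothness of $f$ or of $x\mapsto\nu_x$ is assumed.

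Second, $\pi_{\alpha,\nu}$ determines $\alpha$. A reference draw has more candidate partners where the covariates are dense, and its mean squared displacement is strictly smaller there. As a result, a sufficient reduction attains the optimal limiting loss if and only if it also determines $f(X)$.

Third, a sequence $\varepsilon_n\to0$ makes linear SDR-COT consistent in all correctly specified models if and only if $|\log\lambda_n|\to\infty$. Consistency is thus not monotone in the relaxation parameter. We also give a reweighting that removes the dependence on $f$.

The proofs use local weak convergence (Aldous and Steele 2004; Penrose and Yukich 2003) and a sublinear dual potential modelled on the correctors of stochastic homogenisation. Convergence of the optimal cost, as in Goldman and Trevisan (2021), would not suffice: we need uniqueness of the limiting assignment. The closest results we know are those of Huesmann and Sturm (2013), whose source is diffuse, and Krishnan and Ray (2024), whose argument uses unmatched vertices. Neither feature is available here.

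Section 2 fixes notation and Section 3 studies the Poisson problem. Section 4 derives the limiting coupling and its factorisation. Section 5 treats the linear estimator, and Section 6 concludes. The uniqueness proof is deferred to Appendix A.

## 2 Background and setup

### 2.1 Notation and the relaxed coupling

The following assumption is in force throughout.

**Assumption 2.1.** The covariate $X\in\mathbb R^p$, $p\ge2$, has law $\eta$ with Lebesgue density $f$ and finite second moment. The response $Y_1\in\mathbb R^q$ has finite $p$th moment, and $\nu_x$ has no atoms for $\eta$-a.e. $x$. The reference law is $\rho=\mathcal N(0,I_q)$.

Let $(X_i,Y_{1,i})_{i\le n}$ be an i.i.d. sample and let $Y_{0,i}\sim\rho$ be independent draws. Let the permutation $\sigma_n$ minimise
$$\sum_{i=1}^n\Big(\varepsilon_n^{-1}|X_i-X_{\sigma(i)}|^2+|Y_{0,i}-Y_{1,\sigma(i)}|^2\Big),\tag{2.1}$$
and write $\mathrm{OPT}_n$ for the minimum. Algorithm 1 of Zeng and Bura (2026) trains on
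$$\widehat\gamma_n:=\frac1n\sum_{i=1}^n\delta_{(X_i,\,Y_{0,i},\,Y_{1,\sigma_n(i)})}.$$

Fix a time horizon $T\in(0,1)$, and put $V:=Y_1-Y_0$ and $Y_t:=Y_0+tV$. For a law $\gamma$ of $(X,Y_0,Y_1)$ and a Borel representation $S$, define
$$Q_\gamma(S,u):=\int_0^T\mathbb E_\gamma|V-u(t,S(X),Y_t)|^2\,dt,\qquad \mathcal L_\gamma(S):=\inf_{u\text{ Borel}}Q_\gamma(S,u).$$
With $\operatorname{mmse}(Y\mid U):=\mathbb E|Y-\mathbb E[Y\mid U]|^2$, we have
$$\mathcal L_\gamma(S)=\int_0^T(1-t)^{-2}\operatorname{mmse}(Y_1\mid S(X),Y_t)\,dt.\tag{2.2}$$
The smallest possible value is the *full-information value* $\mathcal L_\gamma(\mathrm{id})$.

We use two elementary continuity facts.

**Lemma 2.1.**

i) If $(U_k,Y_k)\to(U,Y)$ in total variation and $|Y_k|^2$ is uniformly integrable, then $\operatorname{mmse}(Y_k\mid U_k)\to\operatorname{mmse}(Y\mid U)$.

ii) Let $\omega_k,\omega$ be random elements of a Polish space with a common law. If $\omega_k\to\omega$ in probability, then $F(\omega_k)\to F(\omega)$ in probability for every real Borel function $F$.

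*Proof.* The square root of the mmse is 1-Lipschitz in $Y\in L^2$, so in i) we may truncate the responses. The mmse is then an infimum of integrals of uniformly bounded functions. Part ii) follows from Lusin's theorem. ∎

### 2.2 Marked Poisson processes

Fix $\alpha\in(0,\infty)$ and an atomless law $\nu$ on $\mathbb R^q$ with finite $p$th moment. Let $\omega=\{(x_i,y_i,z_i)\}$ be a Poisson process on $\mathbb R^p$ of intensity $\alpha$, with independent marks $(y_i,z_i)\sim\rho\otimes\nu$. Each point is both a source and a target, and
$$c_{ij}:=|x_i-x_j|^2+|y_i-z_j|^2 .$$
Almost surely, for all $k\ge2$, distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$, with $j_{k+1}=j_1$,
$$\sum_{r=1}^k(c_{i_rj_r}-c_{i_rj_{r+1}})\ne0.\tag{2.3}$$
Indeed, the $z_j$ are distinct, so the sum is a non-constant affine function of the Gaussian marks. In particular, finite assignment problems have unique solutions. The same argument applies to (2.1).

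*Covariant* means measurable and commuting with translations of the locations. Under the Palm law $\mathbb P^0$ there is a point, labelled $0$, at the origin. For covariant $F\ge0$, the mass transport principle states that $\mathbb E^0\sum_jF_{0j}=\mathbb E^0\sum_iF_{i0}$. It implies that moving the root by a covariant doubly stochastic kernel preserves $\mathbb P^0$.

A *plan* is a doubly stochastic matrix $(m_{ij})$ that is a covariant function of $\omega$. A *randomised plan* need only be jointly stationary with $\omega$. The cost of either is
$$\mathcal C(m):=\mathbb E^0\sum_jm_{0j}c_{0j}.$$

Let $\Lambda_L$ be a cube of side $L$. An *$L$-tiling* is a partition of $\mathbb R^p$ into a grid of such cubes, shifted uniformly and independently of $\omega$. Solving the assignment problem in each tile and averaging over the shift gives a plan $m^L$, with cost
$$\mathcal C_L:=\frac{\mathbb E\,\mathrm{OPT}(\omega\cap\Lambda_L)}{\alpha L^p},$$
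where $\mathrm{OPT}$ denotes the minimal assignment cost. By subadditivity, $\mathcal C_L$ is non-increasing along $L=2^k$, $k\in\mathbb Z$. Denote its limit as $k\to\infty$ by $\mathcal C^\star=\mathcal C^\star_{\alpha,\nu}$.

## 3 Optimal assignment on the Poisson process

We begin with a dual solution in infinite volume.

**Lemma 3.1.** There are covariant functions $W_i\ge0$ and $\psi_{ij}$ of $\omega$ such that
$$\psi_{ij}+\psi_{jk}=\psi_{ik},\qquad s_{ij}:=c_{ij}-c_{ii}+W_i-\psi_{ij}\ge0,\tag{3.1}$$
and the following hold.

i) For all $\delta,R>0$ there is a covariant set of *good* points such that $|\psi_{ij}|\le\delta R$ whenever $i,j$ are good and $|x_i-x_j|\le R$. For fixed $\delta$, $\mathbb P^0(0\text{ is good})\to1$ as $R\to\infty$.

ii) Every randomised plan of finite cost satisfies
$$\mathbb E^0\sum_jm_{0j}s_{0j}=\mathcal C(m)-\mathcal C^\star.\tag{3.2}$$

*Proof.* In each tile of an $L$-tiling, choose optimal dual variables: $u_i+v_j\le c_{ij}$, with $\sum_i(u_i+v_i)$ equal to the optimal cost. Put $W_i=c_{ii}-u_i-v_i$. Put $\psi_{ij}=v_j-v_i$ within tiles and $\psi_{ij}=0$ otherwise. Then (3.1) holds within tiles, and
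$$\mathbb E^0W_0=\mathbb E^0c_{00}-\mathcal C_L,\qquad|\psi_{ij}|\le c_{ij}+c_{ji}+W_i+W_j.\tag{3.3}$$
These bounds give tightness on bounded regions. A subsequential limit in law as $L=2^k\to\infty$ is jointly stationary with $\omega$. It satisfies (3.1), the inequality in (3.3), and, by Fatou's lemma,
$$D:=\mathbb E^0(c_{00}-W_0)\ge\mathcal C^\star.$$
All these conditions are convex. We may therefore take conditional expectations given $\omega$, and then symmetrise so that $(W,\psi)$ commutes with the reflection $x\mapsto-x$.

For i), we use the stable allocation with appetite $2/\alpha$. It assigns almost every $w\in\mathbb R^p$ to a point $\mathsf a(w)$, depends only on the locations, commutes with isometries, and gives each point volume at most $2/\alpha$. Moreover, $|x_{\mathsf a(0)}|$ has all moments (Hoffman, Holroyd and Peres 2005, Theorem 2).

Thus $\mathbb EW_{\mathsf a(0)}\le2\mathbb E^0W_0$. By (3.3), the stationary cocycle $\Theta(w):=\psi_{\mathsf a(0)\mathsf a(w)}$ is bounded in $L^1$ for bounded $w$. Its mean is odd by stationarity and even by reflection, so it vanishes. The $L^1$ ergodic theorem along the coordinate axes gives $\mathbb E|\Theta(w)|=o(|w|)$.

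Call $i$ good if $|\psi_{i\mathsf a(w)}|\le\delta R/2$ for all $w$ in the ball $\mathbb B(x_i,2R)$, outside a set of volume less than $|\mathbb B(0,R)|/2$. Two good points within distance $R$ share such a $w$, which gives the bound. Since $\psi_{i\mathsf a(w)}=\psi_{i\mathsf a(0)}+\Theta(w)$, Markov's inequality shows that all points in the unit cube are good with probability tending to one. Dominated convergence completes i).

For ii), run the Markov chain $j_0=0,j_1,\dots$ with transition matrix $m$ under $\mathbb P^0$. The configuration seen from $j_k$ is stationary in $k$, and $\mathbb E^0|x_{j_k}|=O(k)$. Applying i) with $R$ a large multiple of $k$ shows that $\psi_{0j_k}/k\to0$ in probability. The increments $\psi_{j_kj_{k+1}}$ are stationary and, by (3.1), have integrable positive part. Birkhoff's theorem therefore gives $\mathbb E^0\psi_{0j_1}=0$. Hence
$$0\le\mathbb E^0\sum_jm_{0j}s_{0j}=\mathcal C(m)-D.$$
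Taking $m=m^L$ shows that $D\le\mathcal C^\star$, so $D=\mathcal C^\star$. ∎

**Theorem 3.1 (Uniqueness).** The minimal cost of a plan is $\mathcal C^\star$, and exactly one plan $m^\star$ attains it, up to null sets.

*Proof.* The lower bound follows from (3.2). The plans $m^L$ are bounded by one and have bounded mean squared spatial displacement. They are therefore weakly precompact in $L^1$ of the measure $\mathbb E^0\sum_j$. Every limit point along $L=2^k$ is a plan of cost at most $\mathcal C^\star$. Uniqueness is proved in Appendix A. ∎

Define a coupling of $\rho$ and $\nu$, and its transport cost, by
$$\pi_{\alpha,\nu}:=\mathbb E^0\sum_jm^\star_{0j}\,\delta_{(y_0,z_j)},\qquad r_\nu(\alpha):=\int|y-z|^2\,d\pi_{\alpha,\nu}.$$
By uniqueness, $m^L\to m^\star$ weakly along $L=2^k$, so $(\alpha,\nu)\mapsto\pi_{\alpha,\nu}$ is Borel. A $\rho\otimes\nu$-null set almost surely contains no pair $(y_0,z_j)$, so
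$$\pi_{\alpha,\nu}\ll\rho\otimes\nu.\tag{3.4}$$
We extend the family by setting $\pi_{0,\nu}:=\rho\otimes\nu$ and letting $\pi_{\infty,\nu}$ be the Brenier coupling.

**Theorem 3.2 (The coupling determines the intensity).** The function $r_\nu$ is strictly decreasing on $(0,\infty)$.

*Proof.* After a dilation, the intensity is one and the cost is proportional to $|x_i-x_j|^2+a|y_i-z_j|^2$, where $a=\alpha^{2/p}$. In this proof $c_{ij}$ denotes the latter cost. Its minimum $\Gamma(a)$ over plans is concave in $a$, with supergradient $r_\nu(\alpha)$. It suffices to show that $\Gamma$ is not affine on any interval $[a_1,a_2]$.

Let $a=(a_1+a_2)/2$, and let $\sigma$ be the optimal permutation in $\Lambda_L$ at weight $a$. Its costs at weights $a_1$ and $a_2$ add up to twice its cost at $a$. We show that its expected cost at $a_2$ can be lowered by $cL^p$, with $c>0$ independent of large $L$. This gives $\Gamma(a_1)+\Gamma(a_2)\le2\Gamma(a)-c$, as required.

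*An improving exchange.* Choose $x\ne x'$ in $(0,1)^p$ and $z\ne z'$ in $\operatorname{supp}\nu$. Choose $y,y'$ so that $|x-x'|^2+b\langle y-y',z-z'\rangle$ is positive at $b=a$ and negative at $b=a_2$. For small disjoint neighbourhoods $O$ of $(x,y,z)$ and $O'$ of $(x',y',z')$, the quantity
$$c_{ij'}+c_{i'j}-c_{ij}-c_{i'j'},\qquad i,j\in O,\quad i',j'\in O',\tag{3.5}$$
is positive at weight $a$ and uniformly negative at weight $a_2$.

Pick $w\in\mathbb Z^p$ uniformly subject to $w+[0,1]^p\subset\Lambda_L$. Let $E$ be the event that $\sigma$ has one edge inside $O+w$ and another inside $O'+w$. Exchanging their targets lowers the cost at $a_2$ by a fixed amount, and exchanges at different $w$ are disjoint. It remains to bound $\mathbb P(E)$ from below. Translate so that $w=0$.

*Bounds on the potentials.* Let $u,v,W$ be the dual variables in $\Lambda_L$ at weight $a$, as in Lemma 3.1. For a large constant $M$ and all large $L$, the following hold with probability at least $1/2$:

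- For $M\le r\le\sqrt p\,L$, each ball of radius $r/10$ centred in $\Lambda_L\cap\mathbb B(0,r)$ contains at least $c_pr^p$ points of $\omega\cap\Lambda_L$.
- For all $r\ge1$, $\sum_{|x_i|\le r}(1+W_i)\le Mr^{p+1}$.
- For all $i$, $a(|y_i|^2+|z_i|^2)\le M+10^{-3}|x_i|^2$.

The first follows from Poisson tail bounds and a finite net of centres at each dyadic $r$. The second follows from Markov's inequality at dyadic $r$, using $\sum W_i\le\sum c_{ii}$ and the uniform choice of $w$. For the third, the expected number of violations tends to zero as $M\to\infty$, by the $p$th moment assumption.

On this event, choose a point $i_0$ with $|x_{i_0}|\le M$ and normalise $v_{i_0}=0$. If $r=|x_j|\ge M$, the first two properties give a point $k$ with $|x_k-x_j/2|\le r/10$ and $W_k\le Cr$. If $r<M$, take $k=i_0$. Dual feasibility gives
$$v_j\le c_{i_0k}+c_{kj}+W_{i_0}+W_k,\qquad u_j\le c_{jk}+c_{ki_0}+W_k.$$
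The spatial terms total at most $0.72r^2+C(1+r)$. With the third property, we obtain
$$\max(u_j,v_j)\le0.8|x_j|^2+C\quad\text{for all }j.\tag{3.6}$$

*Inserting two clusters.* Add $N$ independent points to each of $O$ and $O'$, drawn from the normalised intensity measure. The new optimal cost is at most the old one plus $CN$. By (3.6), it is at least the old one plus $\sum(0.1|x_j|^2-C)$, summed over the at most $4N$ edges that join a new point to an old point $j$. Hence $\sum|x_j|^2\le CN$ over these edges, with $C$ independent of $N$.

If $N/2$ or more edges left the set of new points, then $N/4$ distinct old points would lie in a fixed ball. For large fixed $N$ this contradicts the second property, so fewer than $N/2$ edges leave.

By (3.5), the new optimum cannot have edges in both directions between the clusters. Suppose none goes from $O$ to $O'$; the other case is symmetric. Then more than $N/2$ edges stay in the first cluster, so fewer than $N/2$ enter it from the second. At least one edge therefore stays in the second cluster.

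Thus $E$ has probability at least $1/2$ after insertion. The law after insertion has a density with respect to the original law. This density is a polynomial in the numbers of points in $O$ and $O'$, so its $L^2$ norm does not depend on $L$ or $w$. The Cauchy–Schwarz inequality bounds $\mathbb P(E)$ from below. ∎

## 4 The limiting coupling and its factorisation

### 4.1 Convergence of the relaxed empirical coupling

For $\lambda\in[0,\infty]$, set
$$\gamma^\lambda(dx,dy_0,dy_1):=\eta(dx)\,\pi_{\lambda f(x),\nu_x}(dy_0,dy_1).$$
Thus $\gamma^0$ is the independent coupling and $\gamma^\infty$ is the COT coupling.

**Theorem 4.1.** If $\varepsilon_n\to0$ and $\lambda_n\to\lambda\in[0,\infty]$, then $W_2(\widehat\gamma_n,\gamma^\lambda)\to0$ in probability.

*Proof.* The second moments converge by the law of large numbers, so it suffices to prove weak convergence. Suppose first that $\lambda<\infty$. At intensity zero, the Palm configuration is understood to consist of the root alone, and $\mathcal C_L=\mathcal C^\star=\mathbb E^0c_{00}$.

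Let $\omega_i^n=\{(\varepsilon_n^{-1/2}(X_j-X_i),Y_{0,j},Y_{1,j})\}_j$, and let $\mathbb P^0_x$ be the Palm law with parameters $(\lambda f(x),\nu_x)$. Then
$$\frac1n\sum_i\delta_{(X_i,\omega_i^n)}\longrightarrow\eta(dx)\,\mathbb P_x^0(d\omega)\quad\text{weakly, in probability.}\tag{4.1}$$
To see this, apply Lebesgue's differentiation theorem to $f$ and to $x\mapsto f(x)\int g\,d\nu_x$, for $g$ in a countable convergence-determining class. For a.e. $x$, the binomial process seen from $X_i=x$ then converges to $\mathbb P_x^0$. The limits at two distinct roots are independent, so the variance of each bounded continuous statistic vanishes.

Next, let $F_L(\omega)$ be the average of $\mathrm{OPT}(\omega\cap\Lambda)/|\omega\cap\Lambda|$ over cubes $\Lambda$ of side $L$ containing the root. This function is continuous and has Palm mean $\mathcal C_L$. Solving the problem in tiles gives $\mathrm{OPT}_n\le\sum_iF_L(\omega_i^n)$. The summands are dominated by doubly stochastic averages of the variables $|Y_{0,j}-Y_{1,j}|^2$, so they are uniformly integrable. Using (4.1) and then letting $L=2^k\to\infty$ gives
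$$\frac{\mathrm{OPT}_n}n\le\int\mathcal C^\star_{\lambda f(x),\nu_x}\,\eta(dx)+o_{\mathbb P}(1).\tag{4.2}$$

Every subsequence has a further one along which (4.1) and (4.2) hold almost surely. Fix such an outcome, and regard $\sigma_n(i)$ as a point of $\omega_i^n$. By (4.1) and (4.2), the measures $n^{-1}\sum_i\delta_{(X_i,\omega^n_i,\sigma_n(i))}$ are tight. Every limit point has the form $\eta(dx)\,\mathbb P^0_x(d\omega)\,m^x_{0j}(\omega)$, with $\sum_jm^x_{0j}=1$.

Moving the root to the distinguished point is continuous, and it produces $n^{-1}\sum_i\delta_{(X_i,\omega^n_{\sigma_n(i)})}$. This has the same limit as (4.1), because $\sigma_n$ is a bijection and $n^{-1}\sum_i|X_i-X_{\sigma_n(i)}|^2=O(\varepsilon_n)$. By mass transport, the re-rooted limit has density $\sum_im^x_{i0}$ with respect to the limit in (4.1). The column sums therefore equal one, and $m^x$ is a plan for a.e. $x$.

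Lower semicontinuity and (4.2) give $\int\mathcal C(m^x)\,d\eta\le\int\mathcal C^\star_{\lambda f(x),\nu_x}\,d\eta<\infty$. By Theorem 3.1, $m^x$ is the optimal plan for a.e. $x$. Hence $\widehat\gamma_n\to\gamma^\lambda$.

Now let $\lambda=\infty$. The minimum in (2.1) is non-increasing in $\varepsilon_n$, so (4.2) holds with any finite $\lambda'$ in place of $\lambda$. Matching the responses optimally within each tile shows that $\limsup_{\alpha\to\infty}\mathcal C_L\le pL^2+W_2^2(\rho,\nu)$. Letting $\lambda'\to\infty$ and then $L\to0$ gives
$$\mathrm{OPT}_n/n\le\int W_2^2(\rho,\nu_x)\,\eta(dx)+o_{\mathbb P}(1).$$
Since $\varepsilon_n\to0$, every limit point of $\widehat\gamma_n$ couples $\rho$ with $\nu_x$ conditionally on $X=x$. The last bound makes these couplings optimal, and Brenier's theorem identifies the limit as $\gamma^\infty$. ∎

### 4.2 The information carried by the limit

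For $\lambda\in\{0,\infty\}$, the conditional coupling is a function of $\nu_X$. Every sufficient representation then attains the full-information value; for $\lambda=\infty$ this is Proposition 5.1 of Zeng and Bura (2026). For all other $\lambda$, one more variable is needed.

**Theorem 4.2.** Let $0<\lambda<\infty$.

i) Up to null sets, $\sigma\big(\gamma^\lambda(\cdot\mid X)\big)=\sigma\big(\nu_X,f(X)\big)$.

ii) A sufficient representation $S$ satisfies $\mathcal L_{\gamma^\lambda}(S)=\mathcal L_{\gamma^\lambda}(\mathrm{id})$ if and only if $f(X)$ is almost surely a Borel function of $S(X)$.

*Proof.* By Theorem 3.2, the Borel maps $(\alpha,\nu)\mapsto\pi_{\alpha,\nu}$ and $(\alpha,\nu)\mapsto(r_\nu(\alpha),\nu)$ are injective. Their inverses are Borel by the Lusin–Souslin theorem. This proves i).

If $S(X)$ determines both $\nu_X$ and $f(X)$, then $(Y_0,Y_1)\perp\!\!\!\perp X\mid S(X)$ under $\gamma^\lambda$, and the two losses agree.

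Conversely, suppose that they agree. By (2.2), for a.e. $t<T$,
$$\operatorname{mmse}(Y_1\mid S(X),Y_t)=\operatorname{mmse}(Y_1\mid X,Y_t).$$
By (3.4), $Y_0$ has a Lebesgue density given $(X,Y_1)$. Translations and dilations act continuously on $L^1$, so $(X,Y_t,Y_1)\to(X,Y_0,Y_1)$ in total variation as $t\downarrow0$. Lemma 2.1 extends the equality to $t=0$. Thus
$$\mathbb E[Y_1\mid X,Y_0]=g(S(X),Y_0)\tag{4.3}$$
for a Borel map $g$. Since $Y_0$ is independent of $X$,
$$\mathbb E[\langle Y_0,Y_1\rangle\mid X]=\int\langle y,g(S(X),y)\rangle\,\rho(dy).$$
Sufficiency makes $\nu_X$ a function of $S(X)$. Hence so is $r_{\nu_X}(\lambda f(X))=\mathbb E[|V|^2\mid X]$, and inversion recovers $f(X)$. ∎

For example, if $X$ is Gaussian, no sufficient linear reduction of rank below $p$ attains the full-information value. This is so even when the response is independent of the covariate.

## 5 Statistical properties of linear SDR-COT

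### 5.1 Consistency outside the critical window

Let $\mathrm{St}(p,d)$ be the set of $p\times d$ matrices with orthonormal columns. We identify $B$ with the map $x\mapsto B^Tx$ and write
$$d_{\mathrm{pr}}(B,B'):=\|BB^T-B'B'^T\|_F/\sqrt{2d}.$$
Let $\mathcal U_M$ consist of the fields $u(t,s,y)$ that are $M$-Lipschitz in $(s,y)$ and satisfy
$$|u(t,0,0)|\le M,\qquad|u(t,s,y)-u(t',s,y)|\le M|t-t'|(1+|s|+|y|).$$
Each class is compact under locally uniform convergence, and their union contains all smooth compactly supported fields. The estimator $(\widehat B_n,\widehat u_n)$ minimises $Q_{\widehat\gamma_n}$ over $\mathrm{St}(p,d)\times\mathcal U_M$, up to an error $o_{\mathbb P}(1)$.

The criterion $Q_\gamma$ is continuous on this compact set, and $|Q_\gamma^{1/2}-Q_{\gamma'}^{1/2}|\le C_MW_2(\gamma,\gamma')$ uniformly on it. Under the conditions of Theorem 4.1, it follows that
$$\operatorname{dist}\big((\widehat B_n,\widehat u_n),\operatorname{arg\,min}Q_{\gamma^\lambda}\big)\to0\quad\text{in probability}.\tag{5.1}$$

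We call the model *correctly specified* if the central subspace is $\operatorname{ran}B_0$ with $B_0\in\mathrm{St}(p,d)$ and, for each $\lambda\in\{0,\infty\}$, some $u\in\mathcal U_M$ satisfies $u(t,B_0^TX,Y_t)=\mathbb E_{\gamma^\lambda}[V\mid X,Y_t]$.

**Proposition 5.1.** In a correctly specified model, if $\varepsilon_n\to0$ and $|\log\lambda_n|\to\infty$, then $d_{\mathrm{pr}}(\widehat B_n,B_0)\to0$ in probability.

*Proof.* Passing to subsequences, assume $\lambda_n\to\lambda\in\{0,\infty\}$. Every minimiser $(B,u)$ of $Q_{\gamma^\lambda}$ satisfies $u(t,B^TX,Y_t)=\mathbb E[V\mid X,Y_t]$. The laws of $Y_t$ given $X=x$ therefore solve the continuity equation with the Lipschitz field $u(t,B^Tx,\cdot)$. They are the images of $\rho$ under its flow (Ambrosio, Gigli and Savaré 2005, Proposition 8.1.8), so the law at time $T$ is a function of $B^Tx$.

This law determines $\nu_x$. For $\lambda=0$, use Gaussian deconvolution. For $\lambda=\infty$, if $\nabla\phi$ is the Brenier map onto $\nu_x$, then $(1-T)\mathrm{id}+T\nabla\phi$ is the Brenier map onto the law at time $T$. Hence $B^TX$ is sufficient and $\operatorname{ran}B=\operatorname{ran}B_0$. Now apply (5.1). ∎

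### 5.2 Inconsistency inside the window

**Assumption 5.1.** The density $f$ is positive and $C^1$ on a bounded open convex set, and vanishes elsewhere. Its gradients on that set span $\operatorname{ran}B_f$ for some $B_f\in\mathrm{St}(p,d)$. The response is
$$Y_1=\beta\,\mu(B_0^TX)+Z,$$
where $Z\sim\mathcal N(0,I_q)$ is independent of $X$, the link $\mu$ is Lipschitz, and $\operatorname{ran}B_0$ is the central subspace when $\beta\ne0$.

No relation between $B_f$ and $B_0$ is assumed. For $\beta\neq0$ and large $M$ this model is correctly specified, since the velocities for $\lambda=\infty$ and $\lambda=0$ are respectively
$$\beta\mu(s)\qquad\text{and}\qquad\beta\mu(s)+\frac{2t-1}{t^2+(1-t)^2}\big(y-t\beta\mu(s)\big).$$

**Theorem 5.1.** Suppose that Assumption 5.1 holds and $\lambda_n\to\lambda\in(0,\infty)$. For every $\delta>0$ there is $\beta_0>0$ such that, for each fixed $|\beta|\le\beta_0$ and all sufficiently large $M$,
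$$\mathbb P\big(d_{\mathrm{pr}}(\widehat B_n,B_f)<\delta\big)\to1 .$$

*Proof.* Translating all target marks by the same vector changes the cost of every plan by the same constant. Hence $\gamma^\lambda$ is the law of $(X,Y_0,Z+\beta\mu(B_0^TX))$, where $(X,Y_0,Z)\sim\eta(dx)\,\pi_{\lambda f(x),\rho}$. By (3.4), the latter vector has a Lebesgue density.

Write $\mathcal L_\beta(B)$ for the limiting loss. We claim that it is jointly continuous. If $(\beta_k,B_k)\to(\beta,B)$, write $B_k=O_kB$ with orthogonal matrices $O_k\to I$. The maps
$$(x,y,z)\mapsto\big(O_k^Tx,\;y,\;z+\beta_k\mu(B_0^Tx)\big)$$
preserve volume and converge locally uniformly, together with their inverses. Approximating the density by continuous compactly supported functions shows that the image laws converge in total variation. The claim follows from Lemma 2.1, (2.2) and dominated convergence.

At $\beta=0$, every reduction is sufficient. By Theorem 4.2, $B$ attains the full-information value exactly when $f(X)$ is a function of $B^TX$. Under Assumption 5.1 this means that $\operatorname{ran}B=\operatorname{ran}B_f$. Continuity and compactness then give, for all small $|\beta|$,
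$$\mathcal L_\beta(B_f)<\inf\{\mathcal L_\beta(B):d_{\mathrm{pr}}(B,B_f)\ge\delta\}.$$
Smooth compactly supported fields are dense in $L^2$. For large $M$, the inequality therefore persists with $\min_{u\in\mathcal U_M}Q_{\gamma^\lambda}(B_f,u)$ on the left. Since $Q_{\gamma^\lambda}(B,u)\ge\mathcal L_\beta(B)$, the conclusion follows from (5.1). ∎

**Example 5.1.** Let $f(x)=1+\kappa(x_1-\tfrac12)$ on $(0,1)^p$, for any $0<\kappa<2$, and let $Y_1=\beta X_2+Z$, where $X_2$ is the second coordinate. For a small fixed $\beta\ne0$ and large $M$, the estimator converges to the second axis if $\lambda_n\to0$. It also does so if $\lambda_n\to\infty$ with $\varepsilon_n\to0$. If $\lambda_n\to1$, it concentrates near the first axis, although the first coordinate is independent of the response.

**Corollary 5.1.** A sequence $\varepsilon_n\to0$ makes $\widehat B_n$ consistent in every correctly specified model if and only if $|\log(n\varepsilon_n^{p/2})|\to\infty$.

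*Proof.* Sufficiency is Proposition 5.1. If the condition fails, then $\lambda_n$ converges in $(0,\infty)$ along a subsequence. Apply Theorem 5.1 along it to the model of Example 5.1. ∎

This does not contradict Theorem 6.1 of Zeng and Bura (2026). The example meets their structural conditions, but that theorem also assumes convergence of the empirical criterion to the COT criterion. That assumption fails both inside and below the window. Below the window, the estimator is consistent nonetheless.

### 5.3 A density-weighted cost

**Proposition 5.2.** Suppose that, on $\{f>0\}$, the density is uniformly continuous and bounded away from zero and infinity. Let $\widehat f$ satisfy $\max_i|\widehat f(X_i)/f(X_i)-1|\to0$ in probability. Multiply the $i$th covariate term in (2.1) by $\widehat f(X_i)^{2/p}$. If $\lambda_n\to\lambda\in(0,\infty)$, the resulting coupling converges in $W_2$, in probability, to $\eta(dx)\,\pi_{\lambda,\nu_x}$. Under this limit, every sufficient representation attains the full-information value.

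*Proof.* Replacing $\widehat f$ by $f$ changes the costs of all permutations by a factor $1+o_{\mathbb P}(1)$, uniformly. On the tiles used for (4.2), the weights are constant up to a factor $1+o(1)$. The proof of Theorem 4.1 uses optimality only through (4.2), so it applies with the local cost $f(x)^{2/p}|x_i-x_j|^2+|y_i-z_j|^2$. Dilation by $f(x)^{1/p}$ turns this cost into $c_{ij}$ and the intensity $\lambda f(x)$ into $\lambda$. The limit depends on $x$ only through $\nu_x$. ∎

## 6 Conclusion

When $\varepsilon_n$ is of order $n^{-2/p}$, the coupling computed by SDR-COT records the covariate density, and the flow-matching criterion treats it as an additional predictor. The effect persists as the sample and the velocity class grow. It disappears if the relaxation parameter is moved away from this scale in either direction, or if the cost is weighted by the density.

The COT regime can be far from practical sample sizes. In the linear experiment of Zeng and Bura (2026), with $n=2000$ and ten independent Gaussian covariates of unit variance, the local intensity $\lambda_nf(x)$ is at most $0.21\,\varepsilon_n^5$.

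Our results are asymptotic and concern exact full-sample assignment with Euclidean data. Theorem 5.1 requires a weak, though fixed, signal. The size of the bias for strong signals, and the corresponding limits for minibatches and functional covariates, remain open.

## Appendix A. Deferred proof of uniqueness

We superimpose two optimisers, as do Newman and Stein (2001) and Krishnan and Ray (2024). A counting argument of Burton–Keane (1989) type reduces their difference to doubly infinite paths. We then exclude these paths by perturbing the Gaussian marks. The comparison of fluctuations in A.3 is in the spirit of Aizenman and Wehr (1990).

### A.1 Paths of disagreement

Suppose that $m\ne m'$ are optimal plans, and let $\overline m=(m+m')/2$. Join source $i$ to target $j$ if $0<\overline m_{ij}<1$. By (3.2), $s_{ij}=0$ on all these edges, so (2.3) and (3.1) show that this bipartite graph is a forest.

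Every non-isolated vertex has degree at least two. In any cube, the number of internal edges is at most the number of non-isolated vertices. Letting the cube grow shows that their mean degree is at most two. The non-trivial components are therefore doubly infinite paths. The difference $m-m'$ vanishes off these paths, and along each it alternates between values $\pm\kappa$, with $\kappa\ge0$ depending on the path.

Fix $\kappa_0>0$ such that the set $A$ of sources on paths with $\kappa\ge\kappa_0$ has positive intensity. Write $\mathbb P_A=\mathbb P^0(\cdot\mid0\in A)$. For $i\in A$, let $i^+$ and $i^-$ be the adjacent targets at which $m-m'$ is positive and negative, respectively. Define $\tau i\in A$ by $(\tau i)^-=i^+$. The bijection $\tau$ has infinite orbits and preserves $\mathbb P_A$. Set
$$\xi_i:=2(z_{i^-}-z_{i^+})\ne0,\qquad\overline z_i:=\sum_j\overline m_{ij}z_j .$$
Both are square-integrable, by mass transport.

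Let $\omega'$ have the same law as $\omega$ and differ from it only in the source marks $y_i'$. Let $\psi',s'$ be the functions of Lemma 3.1 evaluated at $\omega'$. For $i,k\in A$, put
$$h_{ik}:=(\psi'-\psi)_{i^-k^-},\qquad e_i:=s'_{ii^+}+s'_{ii^-},$$
and let $e_i=0$ off $A$. Then $h_{ik}+h_{kl}=h_{il}$. Since $s_{ii^\pm}=0$, (3.1) gives
$$|h_{i,\tau i}-\langle y_i'-y_i,\xi_i\rangle|\le e_i.\tag{A.1}$$

If $(\omega,\omega')$ is jointly stationary, then $\overline m(\omega)$ is a randomised plan for $\omega'$, with excess cost $2\mathbb E^0\langle y_0-y_0',\overline z_0\rangle$. As $\overline m_{ii^\pm}\ge\kappa_0/2$, (3.2) yields
$$\mathbb E^0e_0\le\frac4{\kappa_0}\,\mathbb E^0\langle y_0-y_0',\overline z_0\rangle.\tag{A.2}$$

Take an $R$-tiling, and draw a point uniformly from the points of $A$ in the root's tile. Let $\varpi(R)$ be the $\mathbb P_A$-probability that it lies on the root's orbit. We distinguish two cases.

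### A.2 The case $\liminf_{R\to\infty}\varpi(R)=0$

Let $y_i'=\sqrt{1-t}\,y_i+\sqrt t\,G_i$, with independent standard Gaussian vectors $G_i$. Take $t=\theta/\ell$, where $\theta\in(0,1)$ and $\ell\in\mathbb N$. The right side of (A.2) is $O(t)$. Summing (A.1) gives, for all $r\ge0$,
$$\mathbb E_A\Big|h_{0,\tau^r0}-\sqrt t\sum_{k<r}\langle G_{\tau^k0},\xi_{\tau^k0}\rangle\Big|\le Ctr.\tag{A.3}$$
In particular, $\mathbb E_A|h_{0,\tau^r0}|\le C(\sqrt{tr}+tr)$. We show that $h$ has too few degrees of freedom to follow these Gaussian sums.

*Centres.* Declare each point of $A$ a centre independently with probability $1/(20\ell)$. For each $i\in A$, draw $i_1,\dots,i_K$ independently and uniformly from the points of $A$ in its $R$-tile. Let $\zeta(i)=\tau^ri_k$ be the centre with the smallest $r\ge0$, breaking ties by the smallest $k$.

For $i=0$, the configuration seen from each $i_k$ has law $\mathbb P_A$. The $K$ orbits are distinct except with probability at most $K^2\varpi(R)$. When they are distinct, the selected pair $(k,r)$ is independent of $(\omega,G,i_1,\dots,i_K)$, and $\mathbb Er\le20\ell/K$. Hence
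$$\mathbb E_A\big[|h_{i_k,\zeta(0)}|;\text{ distinct orbits}\big]\le CK^{-1/2}.$$
For fixed $K$ and $R$, Lemma 2.1 ii) gives $\max_k|h_{0,i_k}|\to0$ in probability as $\ell\to\infty$. By choosing $K$, then $R$, then $\ell$, we can therefore make $h_{0,\zeta(0)}$ arbitrarily small in probability.

*Segments.* Independently mark each point of $A$ with probability $1/\ell$. Keep the segment $\{i,\dots,\tau^{\ell-1}i\}$ if $i$ is its only marked point. The kept segments are disjoint, and their intensity is at least $20/\mathrm e>7$ times that of the centres. For each, define
$$\Sigma_i:=\sqrt t\sum_{k<\ell}\langle G_{\tau^ki},\xi_{\tau^ki}\rangle,\qquad\varsigma_i^2:=t\sum_{k<\ell}|\xi_{\tau^ki}|^2.$$
By Birkhoff's theorem, there is $v>0$ such that $\varsigma_0^2\ge\theta v$ with probability at least $0.9$ for all large $\ell$. The error in (A.3) with $r=\ell$ is at most $C\theta$, which is negligible against $\sqrt\theta$. Choose $\theta$ small, and then $K,R,\ell$ as above. A proportion of at least $0.7$ of the segments then satisfies
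$$|\Sigma_i-h_{\zeta(i),\zeta(\tau^\ell i)}|\le\varsigma_i/100.\tag{A.4}$$

*Counting dimensions.* In a growing cube, consider the $M$ segments whose first point and two associated centres lie in the cube. The construction is ergodic, being a factor of a mixing process and an independent tiling. Hence $M\to\infty$ and, with probability tending to one, at least $M/2$ of these segments satisfy (A.4) while the cube contains at most $M/4$ centres.

Condition on everything except $G$. The vector $(\Sigma_i/\varsigma_i)$ is standard Gaussian in $\mathbb R^M$. By additivity of $h$, the vector $(h_{\zeta(i),\zeta(\tau^\ell i)}/\varsigma_i)$ lies in a fixed subspace of dimension at most $M/4$. A union bound over the coordinates satisfying (A.4) bounds the probability of the preceding event by
$$2^M\,\mathbb P\big(\chi^2_{\lceil M/4\rceil}\le10^{-4}M\big)\le2^M(4\mathrm e\cdot10^{-4})^{M/8}\longrightarrow0 .$$
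This is a contradiction.

### A.3 The case $\varpi(R)\ge c_0>0$ for all large $R$

*A direction of perturbation.* By Fubini's theorem, there is a unit vector $\mathbf n$ with $\langle\xi_0,\mathbf n\rangle\ne0$ almost surely under $\mathbb P_A$. For dyadic $\epsilon\le1$, let $\mathcal F_\epsilon$ record all of $\omega$, except that each $\langle y_i,\mathbf n\rangle$ is replaced by the dyadic interval of length $\epsilon$ containing it.

Given $\mathcal F_\epsilon$, the quantile transform gives $\langle y_i,\mathbf n\rangle=H_i(g_i)$, with independent standard normal variables $g_i$ and increasing $\mathcal F_\epsilon$-measurable maps $H_i$. With $\varphi$ the standard normal density, differentiation shows that
$$\mathrm e^{-|y_i|-1}\le\frac{H_i'(g)}{\epsilon\,\varphi(g)}\le \mathrm e^{|y_i|+1},\qquad\|H_i''\|_\infty\le C\mathrm e^{C|y_i|}.$$

Let $b_i\in\{\pm1\}$ be a covariant version of the sign of $\mathbb E[\langle\xi_i,\mathbf n\rangle\mathbf 1_A(i)\mid\mathcal F_\epsilon]$, and put $D_i=b_iH_i'(g_i)\langle\xi_i,\mathbf n\rangle$. Under $\mathbb P_A$, the variables $|D_0|/\epsilon$ are uniformly integrable and bounded away from zero in probability. By martingale convergence, $\mathbb P_A(D_0>0)\to1$ as $\epsilon\to0$.

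Set $\theta=c_0/5$. We can thus fix $\epsilon$ and $c>0$ such that $\mathbb E_A(c-D_0)_+\le c\theta/2$. Write $A_R=A\cap\Lambda_R$. By the ergodic theorem, with probability tending to one,
$$\sum_{i\in J}D_i\ge\frac{c\theta}3|A_R|\qquad\text{for all }J\subset A_R\text{ with }|J|\ge\theta|A_R|.\tag{A.5}$$

*A reflection.* Let $N$ be the number of points in $\Lambda_R$, and let $\overline g=N^{-1/2}\sum_{i\in\Lambda_R}b_ig_i$. Terms involving $\overline g$ are set to zero if $N=0$. Define $\omega'$ by replacing $g_i$ with $g_i-2\overline gb_iN^{-1/2}$ in $\Lambda_R$. Given $\mathcal F_\epsilon$ this is an orthogonal reflection, so $\omega'$ has the law of $\omega$. For points in $\Lambda_R$,
$$y_i'-y_i=\Big(-2\overline gN^{-1/2}b_iH_i'(g_i)+O\big(\overline g^2N^{-1}\mathrm e^{C|y_i|}\big)\Big)\mathbf n.\tag{A.6}$$
By the mean ergodic theorem, $R^{-p}\sum_{i\in\Lambda_R}b_iH_i'(g_i)\langle\overline z_i,\mathbf n\rangle$ converges to a constant in $L^{4/3}$. The variable $\overline gN^{-1/2}$ has mean zero and $L^4$ norm $O(R^{-p/2})$. Hölder's inequality, which also bounds the contribution of the remainder by $O(1)$, gives
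$$\Delta:=\mathbb E\sum_{i\in\Lambda_R}\langle y_i-y_i',\overline z_i\rangle=o(R^{p/2}).$$

We claim that, summing over all of space,
$$\mathbb E\sum_ie_i\le4\Delta/\kappa_0.\tag{A.7}$$
Perform the reflection in each tile of an $R$-tiling independently with probability $\delta$. This perturbation is stationary and preserves the law. By (A.2), the expected sum of its errors $e_i$ per unit volume is at most $4\delta\Delta R^{-p}/\kappa_0$.

Fix $r$, and keep the perturbed tiles with no other perturbed tile within distance $2r$. Their $r$-neighbourhoods are disjoint, and their intensity is $(1+o(1))\delta R^{-p}$ as $\delta\to0$. Seen from such a tile, the perturbed configuration has the law of $\omega$ and converges locally in probability to $\omega'$. Lemma 2.1 ii) and Fatou's lemma give (A.7) with the sum restricted to the $r$-neighbourhood of $\Lambda_R$. Letting $r\to\infty$ proves the claim.

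*The contradiction.* Draw $i,k$ independently and uniformly from $A_R$. Since $|A_R|/\mathbb E|A_R|\to1$ in $L^1$, they lie on the same orbit with probability at least $c_0-o(1)$. Given $i$, at most $2\theta|A_R|+1$ choices of $k$ on its orbit are joined to it by an arc containing fewer than $\theta|A_R|$ points of $A_R$. So for large $R$, with probability at least $c_0/2$, (A.5) applies to the points of $A_R$ on the arc between $i$ and $k$.

On this event, sum (A.1) along the arc. By (A.6) and (A.7),
$$|h_{ik}|\ge\tfrac23c\theta\,|\overline g|\,N^{-1/2}|A_R|-o_{\mathbb P}(R^{p/2}).$$
Since $\overline g$ is standard normal when $N\ge1$, there is $c'>0$ such that $|h_{ik}|\ge c'R^{p/2}$ with probability at least $c_0/4$ for large $R$.

On the other hand, the map $i\mapsto i^-$ is injective, and it sends all but $o_{\mathbb P}(R^p)$ points of $A_R$ into the concentric cube of side $2R$. Apply Lemma 3.1 i) at scale $2\sqrt p\,R$, with any fixed $\delta$. Only $o_{\mathbb P}(R^p)$ points in that cube fail to be good for $\omega$ or for $\omega'$. Hence $i^-$ and $k^-$ are good for both with probability tending to one, and $h_{ik}=o_{\mathbb P}(R)$. Since $p\ge2$, this contradicts the lower bound.

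Both cases are impossible, so $m=m'$. ∎
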